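# Multi-agent Q-Learning of Channel Selection at Low Temperature: From Two by Two to Many Users and Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secondary users of a cognitive radio system can select channels without negotiation by Q-learning with Boltzmann exploration. Existing global convergence proofs for the unmodified algorithm need a high temperature, at which the users keep colliding. This paper treats low temperatures, with $N$ users, $M$ channels and user-specific rewards. For $N=M=2$, the learning converges almost surely at every temperature and for all asynchronous Robbins–Monro step factors. No other system size has this property. For every $N\le M$ and generic rewards, an explicit local choice of step factors gives almost sure convergence, from any initial values, to a stationary point exponentially close to a collision-free Nash equilibrium. For the plain step factor $\alpha_0/t$ and zero initial values, convergence is proved for all $N$ and $M$ with probability tending to one as the temperature decreases, and the law of the selected equilibrium is identified.

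## I. Introduction

In a cognitive radio network, secondary users transmit on licensed channels while the primary users are silent. The idle spectrum may change faster than the secondary users can agree on how to share it. It is therefore attractive to let each user learn a channel from its own successes and collisions. Li [1] proposed Q-learning with Boltzmann exploration for this purpose. The main theorem of [1] states that, for two users and two channels, the learning converges to a stationary point from any initial values.

The argument in [1] has two gaps:

- Its Lyapunov estimate assumes that all rewards are below $2\gamma$, where $\gamma$ is the temperature. The assumption is then dropped by rescaling the rewards, but the dynamics depend on the ratios of the rewards to $\gamma$.
- Its differential equation moves all Q-values at the same rate, whereas the algorithm updates only the value of the selected channel.

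Later work covers larger systems. To our knowledge, its global results for this algorithm remain confined to high temperatures. The journal version [2] allows more users and channels. Cominetti, Melo and Sorin [3] prove almost sure convergence in general games under a contraction condition. Their explicit criterion reads $\gamma>2(N-1)R_{\max}$ here, where $R_{\max}$ is the largest reward. Bravo [4] extends it to step factors based on visit counts, and obtains convergence with positive probability under weaker conditions. Leslie and Collins [5] need no temperature restriction in two-player zero-sum and partnership games, but they divide the step by the selection probability, which equalizes the rates. Pure equilibria can also be reached by other algorithms, based on inertia and batches [6]–[8] or on locking onto a channel [9], [10].

This paper keeps the updating rule of [1] and a fixed temperature. The main results are the following.

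1. **The two by two case.** Convergence holds almost surely for all rewards, temperatures, initial values and Robbins–Monro step factors (Proposition 2). With the step factor $\alpha_0/t$ and a low temperature, the limit is almost surely nearly collision-free (Proposition 3). Proposition 2 fails for every other system size (Proposition 4).
2. **Any $N\le M$, almost surely.** A step factor that each user computes from its own Q-values gives convergence, from any initial values, to a point near a collision-free Nash equilibrium (Proposition 5). For a given reward gap, the temperature threshold depends only logarithmically on $N$ and $M$.
3. **Any $N$ and $M$, with the plain step factor.** From zero initial values, the learning converges to a point near a Nash equilibrium with probability at least $1-e^{-\kappa/\sqrt\gamma}$. The limiting distribution of that equilibrium is explicit (Proposition 6).

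The last two results assume that certain rewards are distinct. Along the way, the high-temperature criterion is improved to $\gamma\ge 2R_{\max}/e$ for all system sizes (Proposition 1).

Sections II and III describe the model and the algorithm. Section IV explains the ideas, and Sections V–VII contain the proofs. Examples and conclusions follow in Sections VIII and IX.

## II. System Model

There are $N\ge2$ secondary users and $M\ge2$ channels. In slot $t=1,2,\dots$, user $i$ selects a channel $a_i(t)$. If it is alone on channel $j$, its reward $r_i(t)$ equals $R_{ij}>0$. Otherwise $r_i(t)=0$. The extreme values of the $R_{ij}$ are denoted by $R_{\min}$ and $R_{\max}$. As in [1], we assume:

- The rewards are constant and are not known to the users in advance.
- All channels are idle in the slots under consideration.
- A user observes only its own action and reward, and sends no messages.

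## III. Game and Q-learning

### A. Game of Channel Selection

For $N\le M$, the pure Nash equilibria are the one-to-one assignments $\mu$ of users to channels in which no user prefers a free channel to its own.

### B. Q-function and Exploration

Let $\mathbf q=(Q_{ij})$ be the vector of Q-values. We often write a pair $(i,j)$ as a single index $c$. Given the history $\mathcal F_t$ before slot $t$, the users select channels independently. The selection probabilities and expected rewards are

$$p_{ij}=\frac{e^{Q_{ij}/\gamma}}{\sum_l e^{Q_{il}/\gamma}},\qquad u_{ij}=R_{ij}\prod_{k\ne i}(1-p_{kj}).\tag{1}$$

Put $\mathbf g(\mathbf q)=\mathbf u(\mathbf q)-\mathbf q$. A zero of $\mathbf g$ is a *stationary point*. Differentiating (1) gives, for $k\ne i$,

$$\sum_l\left|\frac{\partial u_{ij}}{\partial Q_{kl}}\right|=\frac{2u_{ij}p_{kj}}{\gamma}\le\frac{2R_{\max}\,p_{kj}(1-p_{kj})}{\gamma}.\tag{2}$$

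### C. Updating Q-Functions

Starting from $\mathbf q(1)\in\mathbb R^{NM}$, the values evolve by

$$Q_{ij}(t+1)=Q_{ij}(t)+\alpha_{ij}(t)\,I(a_i(t)=j)\,\big(r_i(t)-Q_{ij}(t)\big),\tag{3}$$

where the step factor $\alpha_{ij}(t)\in[0,1]$ is $\mathcal F_t$-measurable. A rule for the step factors is *admissible* if, almost surely,

$$\sum_t\alpha_c(t)=\infty\quad\text{and}\quad\sum_t\alpha_c(t)^2<\infty\qquad\text{for every }c.$$

No relation between different users or channels is required. The *plain rule*, used in the simulations of [1], is $\alpha_c(t)=\alpha_0/t$ with $0<\alpha_0\le1$.

The iterates stay in the box $\mathcal K=\prod_c[\min\{0,Q_c(1)\},\max\{R_c,Q_c(1)\}]$. Fix $p_0\in(0,1/2)$ such that all $p_c\ge p_0$ on $\mathcal K$. We abbreviate $p_c(\mathbf q(t))$ to $p_c(t)$, and likewise for other functions. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

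## IV. Intuition on Convergence

On average, each Q-value moves toward its expected reward, but at a speed of its own. A Lyapunov function that works for all speeds must decrease under every single-coordinate move. In the two by two case such a function exists, because the log-odds of a successful transmission are linear in the opponent's Q-values. In larger systems, single-coordinate moves can form a closed loop, so the speeds matter.

At low temperature, a user with a clear favorite channel almost always selects it. If all users have clear favorites, (2) shows that $\mathbf u$ is a contraction. The difficulty lies in the periods when some user hesitates between channels. Proposition 5 ends these periods by large steps. Proposition 6 shows that, under the plain rule, they occur for one user at a time. A user earning $m$ explores at a rate of about $e^{-m/\gamma}$, so the poorest dissatisfied user moves first.

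## V. Stochastic Approximation Based Convergence

### A. Robbins–Monro Iteration

Equation (3) can be written as

$$Q_c(t+1)=Q_c(t)+\alpha_c(t)\big[p_c(t)g_c(t)+\xi_c(t)\big],\tag{4}$$

where $\xi_c(t)$ is bounded and $E[\xi_c(t)\mid\mathcal F_t]=0$. Define

$$\omega(s)=\max_c\ \sup_{s\le t\le t'}\Big|\sum_{n=t}^{t'}\alpha_c(n)\xi_c(n)\Big|.$$

If the step factors are square summable, martingale convergence gives $\omega(s)\to0$ almost surely. The next two lemmas are standard in asynchronous stochastic approximation [11].

**Lemma 1.** If $u_c(n)\le b$ for $s\le n<t$, then

$$Q_c(t)\le b+(Q_c(s)-b)\prod_{n=s}^{t-1}\big(1-\alpha_c(n)p_c(n)\big)+\omega(s)\le\max\{b,Q_c(s)\}+\omega(s).$$

The symmetric lower bound holds if $u_c(n)\ge b$. Only sums over slots in $[s,t)$ are needed in $\omega(s)$.

*Proof.* Iterate (4). The noise contributes $\sum_{n=s}^{t-1} w_n\alpha_c(n)\xi_c(n)$, where $w_n=\prod_{n<k<t}(1-\alpha_c(k)p_c(k))$. These weights are nondecreasing and lie in $[0,1]$. Summation by parts bounds the contribution by $\omega(s)$. ∎

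**Lemma 2.** For an admissible rule, the following hold almost surely.

(a) If $\mathbf q(t)$ converges, its limit is stationary.

(b) If $\mathbf q(t)$ eventually stays in a set on which $\mathbf u$ is a contraction for a weighted maximum norm, then $\mathbf q(t)$ converges.

*Proof.* Lemma 1 gives

$$\liminf u_c(t)\le\liminf Q_c(t)\le\limsup Q_c(t)\le\limsup u_c(t),$$

which proves (a). In (b), let $\vartheta<1$ be the contraction factor and $D=\limsup_{t,t'\to\infty}\|\mathbf q(t)-\mathbf q(t')\|$. The same inequalities give $D\le\limsup\|\mathbf u(t)-\mathbf u(t')\|\le\vartheta D$. Hence $D=0$. ∎

### B. High Temperature

**Proposition 1.** Suppose $\gamma>2(1-1/N)^NR_{\max}$, which holds whenever $\gamma\ge2R_{\max}/e$. Then there is a unique stationary point, and $\mathbf q(t)$ converges to it almost surely under every admissible rule.

*Proof.* Let $s=\sum_{k\ne i}p_{kj}$. By (2) and the inequality of arithmetic and geometric means, the absolute entries in row $(i,j)$ of the Jacobian of $\mathbf u$ sum to at most

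$$\frac{2R_{\max}}\gamma\, s\Big(1-\frac s{N-1}\Big)^{N-1}\le\frac{2R_{\max}}\gamma\Big(1-\frac1N\Big)^N<1.$$

Thus $\mathbf u$ is a contraction of $\mathbb R^{NM}$, and Lemma 2 applies. ∎

## VI. Convergence in the Two by Two Case

### A. Lyapunov Function and Convergence

**Proposition 2.** Let $N=M=2$. For all rewards, all $\gamma>0$, all initial values and every admissible rule, $\mathbf q(t)$ converges almost surely to a stationary point.

*Proof.* Let $h(x)=\ln\frac{x}{1-x}$ on $[p_0,1-p_0]$, and extend $h$ affinely to $\mathbb R$ with matching slopes. Then $h$ is Lipschitz and $h'\ge4$. Let $H'=h$ and $z_i=Q_{i1}-Q_{i2}$, and define

$$V(\mathbf q)=\frac{z_1z_2}{\gamma}+\sum_cR_c\,H(Q_c/R_c).$$

This has the form of Hopfield's energy [12]; compare also the perturbed potentials in [13].

On $\mathcal K$ we have $h(u_{11}/R_{11})=h(p_{22})=-z_2/\gamma$, and similarly for the other three coordinates. Therefore

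$$\frac{\partial V}{\partial Q_c}=h(Q_c/R_c)-h(u_c/R_c),\qquad g_c\,\frac{\partial V}{\partial Q_c}\le-\frac{4g_c^2}{R_c}.\tag{5}$$

Since $\nabla V$ is Lipschitz, (4) yields

$$E[V(t+1)\mid\mathcal F_t]\le V(t)-\frac{4p_0}{R_{\max}}\sum_c\alpha_c(t)g_c(t)^2+C\sum_c\alpha_c(t)^2.$$

The Robbins–Siegmund theorem [14] states that if nonnegative adapted sequences satisfy $E[V_{t+1}\mid\mathcal F_t]\le V_t-A_t+B_t$, then $\sum A_t<\infty$ almost surely on $\{\sum B_t<\infty\}$. As $V$ is bounded on $\mathcal K$, we obtain, almost surely,

$$\sum_t\alpha_c(t)g_c(t)^2<\infty\qquad\text{for every }c.\tag{6}$$

Different coordinates may be active at different times, so a further argument is needed. Fix a path on which (6) holds and the steps tend to zero. Among its limit points, choose $\mathbf q^*$ for which $Z=\{c:g_c(\mathbf q^*)=0\}$ has the fewest elements. Let

$$\Sigma=\{\mathbf q:\ g_c(\mathbf q)=0\text{ for }c\in Z,\quad Q_c=Q_c^*\text{ for }c\notin Z\}.$$

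On $\Sigma$, the values of user 1 are bounded analytic functions of $z_2$, and those of user 2 are bounded analytic functions of $z_1$. Hence $z_1$ determines $\mathbf q$ and solves $z_1=\psi(z_1)$, with $\psi$ bounded and analytic on $\mathbb R$. It follows that $\Sigma$ is finite. The same reasoning shows that there are finitely many stationary points.

Suppose that $\mathbf q(t)\not\to\mathbf q^*$. Choose a closed ball $U$ centered at $\mathbf q^*$ so small that the path leaves it infinitely often, $U\cap\Sigma=\{\mathbf q^*\}$, and $g_c\ne0$ on $U$ for $c\notin Z$. By (6),

$$\sum_t\alpha_c(t)\,I(\mathbf q(t)\in U)<\infty\qquad\text{for }c\notin Z.\tag{7}$$

Take $s_n\to\infty$ with $\mathbf q(s_n)\to\mathbf q^*$, and let $t_n$ be the first exit from $U$ after $s_n$. A subsequence of $\mathbf q(t_n)$ converges to a point $\mathbf q'$ on the boundary of $U$. By (7), $Q_c'=Q_c^*$ for $c\notin Z$. The set $\{c:g_c(\mathbf q')=0\}$ is contained in $Z$, so it equals $Z$ by minimality. Thus $\mathbf q'\in U\cap\Sigma$, a contradiction. Lemma 2(a) completes the proof. ∎

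### B. Avoidance of Collisions

At a stationary point, define the loop gain

$$G=\gamma^{-2}\prod_{i=1}^2(R_{i1}+R_{i2})\,p_{i1}p_{i2}.$$

**Proposition 3.** Let $N=M=2$ and use the plain rule, with any initial values. Almost surely the limit satisfies $G\le1$. If $\gamma\le R_{\min}^2/(4R_{\max})$, then in the limit the users favor different channels, and each selects its favorite with probability at least $1-e^{-R_{\min}/(2\gamma)}$.

*Proof.* Let $\mathbf q^*$ be one of the finitely many stationary points, with $G>1$. Put $F_c=p_cg_c$, and let $A$ be the Jacobian of $\mathbf F$ at $\mathbf q^*$.

By (5), $A=-D\,\nabla^2V(\mathbf q^*)$ with $D$ positive diagonal. The Hessian is positive definite on the hyperplane $z_1=0$. So $A$ has real eigenvalues, at least three of which are negative. Direct computation gives $\det A=(1-G)\prod_cp_c<0$, so the fourth is positive. Let $\ell$ be its left eigenvector.

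After reversing the signs of $Q_{12}$ and $Q_{21}$, the matrix $A$ is irreducible with nonnegative off-diagonal entries. By the Perron–Frobenius theorem we may take $\ell_{11},\ell_{22}>0$. At $\mathbf q^*$, the actions $(1,2)$ produce the noise vector $(R_{11}-Q_{11}^*,0,0,R_{22}-Q_{22}^*)$, which is not orthogonal to $\ell$.

We now follow Pemantle's argument [15]. The local stable manifold of $\mathbf F$ at $\mathbf q^*$ is the zero set of a smooth function $S$ with $\nabla S(\mathbf q^*)=\ell$. Its invariance gives $\nabla S\cdot\mathbf F=\lambda S$, with $\lambda>0$ near $\mathbf q^*$. For $\mathbf q(t)$ in a small ball $U$ around $\mathbf q^*$,

$$S(t+1)=\Big(1+\frac{\alpha_0\lambda(t)}t\Big)S(t)+\frac{\alpha_0}t\chi(t)+O(t^{-2}).\tag{8}$$

Here $\chi=\nabla S\cdot\boldsymbol\xi$ is a bounded martingale difference whose conditional variance is bounded away from zero. For $U$ small and $t$ large, it follows that $E[S(t+1)^2\mid\mathcal F_t]\ge S(t)^2+v/t^2$ for some $v>0$.

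Let $\epsilon^2=v/8$ and let $n$ be large. Let $\sigma$ be the first $t\ge n$ with $\mathbf q(t)\notin U$ or $|S(t)|\ge\epsilon/\sqrt n$. On $\{\sigma>n\}$, optional stopping gives

$$\frac vn\,P(\sigma=\infty\mid\mathcal F_n)\le\Big(\frac\epsilon{\sqrt n}+\frac Cn\Big)^2\le\frac{4\epsilon^2}n.$$

So $\sigma<\infty$ with conditional probability at least $1/2$.

Suppose $\mathbf q(\sigma)\in U$ and, say, $S(\sigma)>0$. The sum of the noise terms in (8), from $\sigma$ until the exit from $U$, is a martingale of variance at most $C/n$. A centered martingale of variance at most $w$ reaches $-a$ with probability at most $w/(w+a^2)$. Hence, with probability at least some $\kappa>0$ independent of $n$, this sum stays above $-\epsilon/(2\sqrt n)$. In that case (8) gives $S(t)\ge\epsilon/(2\sqrt n)-C/n>0$ until the exit.

Consequently, the event $\{\mathbf q(t)\in U\text{ for all }t\ge m,\ \mathbf q(t)\to\mathbf q^*\}$ has conditional probability at most $1-\kappa/2$ given $\mathcal F_n$, for all large $n$. By Lévy's zero–one law it is null for every $m$. This proves the first claim.

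If $G\le1$, some user has $p_{i1}p_{i2}\le\gamma/(2R_{\min})$. After relabeling, $p_{12}\le\gamma/R_{\min}$. The bound on $\gamma$ then gives

$$Q_{22}-Q_{21}=R_{22}-(R_{21}+R_{22})p_{12}\ge R_{\min}/2.$$

Thus $p_{21}\le e^{-R_{\min}/(2\gamma)}\le\gamma/R_{\min}$. Exchanging the roles of the users gives the same bound for $p_{12}$. ∎

### C. Failure in Every Larger System

**Proposition 4.** Let $(N,M)\ne(2,2)$ and $\gamma>0$. There are rewards, initial values and an admissible rule for which, almost surely, neither the Q-values nor the selection probabilities converge.

*Proof.* Take strictly positive probability vectors $p_i^*$ and a large number $L$. Set

$$Q_{ij}^*=L+\gamma\ln p_{ij}^*,\qquad R_{ij}=Q_{ij}^*\Big/\prod_{k\ne i}(1-p_{kj}^*).$$

Then $g_c(\mathbf q^*+\gamma\zeta)=Q_c^*(\phi_c(\zeta)-1)-\gamma\zeta_c$, where $\phi_c$ does not depend on $L$ and $\phi_c(0)=1$. The Jacobian $J$ of $\phi$ at $0$ is given by

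$$(J\zeta)_{ij}=-\sum_{k\ne i}\frac{p_{kj}^*}{1-p_{kj}^*}\Big(\zeta_{kj}-\sum_lp_{kl}^*\zeta_{kl}\Big).$$

We select $n=3$ or $n=4$ coordinates of $\zeta$, parametrize them by signs $s_r=\pm1$, and set the others to zero. Unspecified probabilities are arbitrary.

- If $M=2$ and $N\ge3$, take $(p_{11}^*,p_{21}^*,p_{31}^*)=(\frac14,\frac34,\frac12)$ and $(\zeta_{11},\zeta_{32},\zeta_{21})=(s_1,s_2,s_3)$. The corresponding entries of $J\zeta$ are positive multiples of
$$-3s_3+2s_2,\qquad 3s_1+s_3,\qquad 2s_2-s_1.$$
- If $M\ge3$, take $(p_{11}^*,p_{12}^*,p_{21}^*,p_{23}^*)=(\frac34,\frac18,\frac14,\frac12)$ and $(\zeta_{11},\zeta_{23},\zeta_{12},\zeta_{21})=(s_1,s_2,4s_3,s_4)$. The corresponding entries are positive multiples of
$$-3s_4+2s_2,\qquad 3s_1+2s_3,\qquad 2s_2+s_4,\qquad 2s_3-s_1.$$

In both cases the signs are $-s_n,s_1,\dots,s_{n-1}$, the pattern of Jordan's matching pennies game [16]. Start with all $s_r=-1$ and flip $s_1,\dots,s_n$ in order, twice. This gives a closed polygon, each edge of which moves one coordinate $c$ in the direction of $(J\zeta)_c$.

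The vertices span the selected coordinates and are symmetric under $\zeta\mapsto-\zeta$. Every entry of $J$ linking two different users is nonzero. So, for each unselected $c$, the entry $(J\zeta)_c$ is positive at some vertex and negative at the opposite one. Insert a small increase of $\zeta_c$ at the first vertex and an equal decrease at the second. The strict signs persist, and now every coordinate moves.

Shrink the polygon until $\phi_c-1$ has the sign of $(J\zeta)_c$ along each edge that moves $c$. Then take $L$ so large that $g_c$ has this sign too.

Start the learning at a vertex of the resulting polygon in $\mathbf q$-space, and treat its edges cyclically. On an edge that moves $c$, set $\alpha_c(t)=\alpha_0/t$ and all other step factors to zero, until $Q_c$ reaches or passes its end value. Each inactive coordinate differs from its nominal value only by its last overshoot, which is at most $C\alpha_0$. For small $\alpha_0$, the number $u_c$, which is constant during the edge, therefore lies strictly beyond the end value. By Lemma 1, every edge is completed almost surely.

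Thus every coordinate has infinite total variation, which forces $\sum_t\alpha_c(t)=\infty$. The rule is admissible. Each edge changes a Q-value, and a log-ratio of selection probabilities, by an amount bounded away from zero. ∎

This rule is centralized and adversarial. It shows that, beyond the two by two case, a convergence theorem must restrict the step factors, the rewards or the temperature.

## VII. Convergence for Many Users and Channels

### A. Almost Sure Convergence with a Local Step Factor

The *favorite* of a user is its channel of largest Q-value, with ties broken by index. Its *margin* is the difference between its two largest Q-values.

**Margin rule.** Fix $\delta>0$ and divide time into frames of $M+1$ slots. A user whose margin at the start of a frame is at most $\delta$ is *undecided* in that frame, and uses step factor $1$ throughout it. Every other user is *decided* and uses $\alpha_0/t$.

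Channels are still selected by (1) and values updated by (3). Switching between fast and slow learning goes back to Bowling and Veloso [17]. The proof below uses improvement paths of positive probability, as in [6], [7].

Let $\Delta$ be the smallest distance between two of the numbers $0,R_{i1},\dots,R_{iM}$, minimized over the users $i$.

**Proposition 5.** Let $N\le M$ and $\Delta>0$. Suppose that

$$\gamma\le\delta<\Delta/2,\qquad 2NMR_{\max}e^{-\delta/\gamma}\le\gamma.\tag{9}$$

Under the margin rule, from any initial values, the following hold almost surely.

(a) All step factors eventually equal $\alpha_0/t$. In particular, the rule is admissible.

(b) The vector $\mathbf q(t)$ converges to a stationary point.

(c) There is a collision-free pure Nash equilibrium $\mu$ such that $\lim_tp_{i\mu(i)}(t)\ge1-Me^{-\delta/\gamma}$ for every $i$.

For example, (9) holds with $\delta=\Delta/3$ whenever $\gamma\le\Delta/\big(6\ln(6NMR_{\max}/\Delta)\big)$.

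*Proof.* Put $\epsilon=NMR_{\max}e^{-\delta/\gamma}$, so that $2\epsilon\le\gamma\le\delta$. Choose $\delta'\in(0,\delta)$ with $(M-1)e^{-\delta'/\gamma}\le Me^{-\delta/\gamma}$. For any map $\mu$ from users to channels, consider the convex set

$$B_\mu=\{\mathbf q:\ Q_{i\mu(i)}\ge Q_{ij}+\delta'\text{ for all }i\text{ and }j\ne\mu(i)\}.$$

On $B_\mu$ we have $1-p_{i\mu(i)}\le Me^{-\delta/\gamma}$, and hence

$$u_{ij}\le\epsilon\ \text{ if }j=\mu(k)\text{ for some }k\ne i,\qquad u_{ij}\ge R_{ij}-\epsilon\ \text{ otherwise.}\tag{10}$$

By (2) and (9), $\mathbf u$ is a contraction on $B_\mu$ in the maximum norm.

*Step 1: a favorable sequence of actions.* Call a frame *active* if some user is undecided in it. At the start of an active frame, let $\mu$ list the favorites. Take the undecided users in order of index. For each such $i$, replace $\mu(i)$ by the channel of largest reward $R_{ij}$ outside $\{\mu(k):k\ne i\}$. Such a channel exists because $N\le M$.

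Call the frame *favorable* if all users select channel $j$ in its $j$-th slot, for $j=1,\dots,M$, and each user $i$ selects the updated $\mu(i)$ in its last slot. This has conditional probability at least $p_0^{N(M+1)}$. After a favorable frame, each user $i$ that was undecided is the only one assigned to $\mu(i)$, and

$$Q_{ij}=R_{ij}\,I(j=\mu(i)).\tag{11}$$

*Step 2: only finitely many frames are active.* Group the active frames into consecutive blocks of $(NM+1)(N+1)$. If there are infinitely many, the conditional Borel–Cantelli lemma gives, almost surely, arbitrarily late blocks consisting of favorable frames only. We show that a sufficiently late block of this kind is impossible. In this step, $o(1)$ tends to zero as the starting time of the block grows.

During one frame, the values of a decided user change by $o(1)$. Its favorite stays the same and its margin stays above $\delta'$. So, over the time spanned by the block, favorites change only through the replacements of Step 1.

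After its first replacement, a user is alone on its favorite, and no other user moves there. Each later change of its favorite strictly increases $R_{i\mu(i)}$. Therefore at most $NM$ frames of the block change $\mu$. It follows that the block contains $N+1$ consecutive active frames that leave $\mu$ unchanged. Some user $i$ is undecided in two of them. Choose these two so that $i$ is decided in all frames between them.

After the first of the two, (11) holds, and every channel that $i$ prefers to $\mu(i)$ is another user's favorite. Before the second, there are at most $N$ further active frames, each changing the values of $i$ by $o(1)$. In the remaining intervals, $\mathbf q(t)\in B_\mu$ and all step factors are $\alpha_0/t$.

Apply Lemma 1 and (10) on each of these at most $N+1$ intervals. The noise terms are $o(1)$, because $\sum_t\xi_c(t)/t$ converges almost surely under any rule. At the start of the second frame,

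$$\begin{aligned}
Q_{i\mu(i)}&\ge R_{i\mu(i)}-\epsilon-o(1),\\
Q_{ij}&\le\epsilon+o(1)&&\text{if }R_{ij}>R_{i\mu(i)},\\
Q_{ij}&\le R_{ij}\le R_{i\mu(i)}-\Delta&&\text{if }R_{ij}<R_{i\mu(i)}.
\end{aligned}$$

The margin of $i$ is then at least $\Delta-2\epsilon-o(1)>\delta$. This contradicts that $i$ is undecided, and proves (a).

*Step 3: the limit.* By (a), $\mathbf q(t)$ eventually stays in a single set $B_\mu$. Lemma 2 gives (b). At the limit, $Q_c=u_c>0$ and all margins are at least $\delta$.

If user $i$ shared its favorite, (10) would give $Q_{i\mu(i)}\le\epsilon<\delta$, which is impossible. If it preferred a free channel $j$, then $Q_{ij}\ge R_{ij}-\epsilon>R_{i\mu(i)}\ge Q_{i\mu(i)}$, which is also impossible. This proves (c). ∎

### B. The Plain Step Factor and Equilibrium Selection

If $N<M$, assume in this subsection that

$$R_{ij}\ne R_{kl}\quad\text{for all users }i,k\text{ and all channels }j\ne l.\tag{12}$$

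No assumption on the rewards is needed if $N\ge M$. Define a random strategy profile $\pi$ as follows.

1. Draw uniformly a matching of $\min\{N,M\}$ users to distinct channels. Unmatched users select channels uniformly at random.
2. While some user prefers a free channel to its own, move the one with the smallest current reward among such users to its best free channel.

There are at most $NM$ moves, and the final profile $\pi$ is a Nash equilibrium.

**Proposition 6.** Use the plain rule with $\mathbf q(1)=0$. There is $\kappa>0$, depending only on $N$, $M$, $\alpha_0$ and the rewards, such that the following holds for all sufficiently small $\gamma$. The learning can be coupled with $\pi$ so that, with probability at least $1-e^{-\kappa/\sqrt\gamma}$, the vector $\mathbf q(t)$ converges to a stationary point whose selection probabilities are within $e^{-\kappa/\gamma}$ of $\pi$.

*Proof.* Rescale the rewards and the temperature together so that $R_{\max}=1$. Then $0\le Q_c\le R_c\le1$ and $|\xi_c|\le2$. In this proof, asymptotic notation refers to $\gamma\to0$. Put

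$$\nu=\gamma^2,\qquad L=\lceil\gamma^{-1/2}\rceil,\qquad T=\lceil\gamma^{-5}\rceil,\qquad\rho=(1-1/M)^{\max\{N-M,0\}}.$$

The maximal form of Azuma's inequality gives $P(\omega(T)>\nu)\le2NMe^{-\nu^2T/64}\le 2NMe^{-1/(64\gamma)}$. Steps 2 and 3 below are deterministic on the event $\omega(T)\le\nu$.

*Step 1: the first $T$ slots.* Consider the musical chairs process of [9]. Each user selects uniformly until its first success, and then keeps that channel $\mu(i)$ as its *owner*. Update the Q-values of this process by (3).

While there are fewer than $\min\{N,M\}$ owners, a new one appears in each slot with probability at least $M^{-N}$. The final matching is uniform by symmetry. Once it is complete, each owner succeeds with probability $\rho$, independently from slot to slot.

Let $n_i(t)$ count the successes of $i$ up to slot $t$. By Hoeffding's inequality, outside an event of probability $Ce^{-\kappa L}$, the matching is complete by slot $L$ and $n_i(t)\ge\rho t/4$ for all owners and all $t\ge2L$. Since $\frac{\alpha_0}s\prod_{n=s+1}^t(1-\frac{\alpha_0}n)\ge\frac{\alpha_0}t$, we have

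$$Q_{i\mu(i)}(t+1)\ge\alpha_0R_{\min}\,n_i(t)/t.$$

So an owner's value is always at least $\kappa\sqrt\gamma$. At time $T$ it is at least $2\beta$, where $\beta=\alpha_0\rho R_{\min}/8$. If $N\le M$, it equals $R_{i\mu(i)}-o(1)$ at time $T$, because there are no collisions after slot $L$. All other Q-values are zero.

Couple the learning with this process slot by slot. While the two agree, a non-owner selects uniformly in both. An owner with value at least $\kappa\sqrt\gamma$ deviates with probability at most $Me^{-\kappa/\sqrt\gamma}$. By a union bound over $T$ slots, the above description of $\mathbf q(T)$ holds for the learning with probability at least $1-e^{-\kappa/\sqrt\gamma}$, for a smaller $\kappa$.

*Step 2: the case $N\ge M$.* Let $B\subset\mathcal K$ be the box on which $Q_{i\mu(i)}\ge\beta$ for all owners and all other values are at most $2\nu$. On $B$, owners deviate with exponentially small probability, and non-owners have probabilities $1/M+O(\gamma)$.

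Hence $u_{i\mu(i)}=\rho R_{i\mu(i)}+o(1)\ge2\beta$. Every other $u_c$ is at most $e^{-\kappa/\gamma}\le\nu$, since every channel has an owner. Lemma 1 and induction keep $\mathbf q(t)$ in $B$ for all $t\ge T$.

By (2), all derivatives of $\mathbf u$ on $B$ are exponentially small, except those of $u_{i\mu(i)}$ with respect to non-owners' values, which are $O(1/\gamma)$. So $\mathbf u$ is a contraction on $B$ for the maximum norm with weight $\gamma^{-2}$ on non-owners' coordinates and weight $1$ elsewhere. Lemma 2 gives convergence. At the limit, the non-owners' values are exponentially small, so the selection probabilities are exponentially close to $\pi$.

*Step 3: the case $N<M$.* Let $10\eta$ be the minimum of $R_{\min}$ and the gaps in (12). For a matching $\mu$, put $m_i=R_{i\mu(i)}$, and call $(i,j)$ a *better pair* if $R_{ij}>m_i$. Call $\mathbf q$ *$(\mu,\theta)$-settled* if

$$Q_{i\mu(i)}\ge m_i-\eta-\theta\ \text{ for all }i,\qquad Q_{ij}\le\theta\ \text{ for all better pairs.}$$

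By Step 1, $\mathbf q(T)$ is $(\mu,0)$-settled for the initial matching.

Suppose that $\mathbf q(s)$ is $(\mu,\theta)$-settled, with $s\ge T$ and $\theta\le4NM\nu$. Suppose also that the next move in the definition of $\pi$ takes user $k$ to channel $j^*$ and produces $\mu'$. We claim that $\mathbf q$ is $(\mu',\theta+4\nu)$-settled at some later time.

Let $t_1$ and $t_2$ be the first times after $s$ at which $Q_{kj^*}\ge m_k-5\eta$ and $Q_{kj^*}\ge R_{kj^*}-\eta$, respectively. Call a slot *regular* if $Q_{i\mu(i)}\ge m_i-2\eta$ for all $i$, and $Q_{ij}\le\eta$ for all better pairs other than $(k,j^*)$. We show by induction that all slots from $s$ to $t_2$ are regular. Each bound below on a Q-value, or on a partial sum, uses only the regularity of earlier slots.

*(i) Owned channels.* In a regular slot,

$$p_{ij}\le e^{-7\eta/\gamma}\qquad\text{if }j\ne\mu(i)\text{ and }(i,j)\ne(k,j^*).\tag{13}$$

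Thus $u_{i\mu(i)}\ge m_i-\nu$ for all $i$, and $u_{kj}\ge R_{kj}-\nu$ for all free $j$. Lemma 1 gives $Q_{i\mu(i)}\ge m_i-\eta-\theta-\nu$ up to $t_2$.

*(ii) Better channels owned by others.* Before $t_1$ we also have $p_{kj^*}\le e^{-3\eta/\gamma}$. So $u_{ij}\le\nu$ whenever $j$ belongs to another user. By Lemma 1, such better pairs satisfy $Q_{ij}\le\theta+2\nu$ up to $t_1$. By the choice of $k$, this covers all better pairs of users with $m_i<m_k$.

*(iii) Free better channels of user $k$.* For such a channel $j$, define

$$X_j(t)=\frac1\gamma\Big(Q_{kj}(t)-\sum_{n=s}^{t-1}\frac{\alpha_0}n\xi_{kj}(n)\Big),\qquad d_t=\frac{\alpha_0/t}{\gamma\sum_le^{Q_{kl}(t)/\gamma}}.$$

Then $|X_j-Q_{kj}/\gamma|\le\gamma$ and $X_j(s)=o(1)$. By (4), the increment of $X_j$ is $d_te^{Q_{kj}/\gamma}g_{kj}=O(\gamma^4)$. Therefore

$$e^{-X_j(t)}-e^{-X_j(t+1)}=(1+O(\gamma))\,d_t\,g_{kj}(t).\tag{14}$$

Before $t_1$ we have $\eta\le g_{kj}\le R_{kj}$, so $X_j$ increases. While $X_{j^*}\le\gamma^{-1/2}$, we have $g_{kj^*}=R_{kj^*}-o(1)$. Afterwards, $e^{-X_{j^*}}$ can decrease only by $o(1)$ in total. Summing (14) for $j^*$ gives

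$$\sum_{s\le t<t_1}d_t\le\frac{1+o(1)}{R_{kj^*}}.\tag{15}$$

For $j\ne j^*$, equations (14) and (15) give $e^{-X_j}\ge1-R_{kj}/R_{kj^*}-o(1)\ge\eta$. Hence $Q_{kj}=O(\gamma)$ up to $t_1$.

*(iv) Users with $m_i>m_k$.* Before $t_1$, all values of user $k$ are at most $m_k$. So (15) implies $\sum_{s\le t<t_1}\alpha_0/t\le e^{m_k/\gamma}$. If $m_i>m_k$, then $m_i\ge m_k+10\eta$, and every better pair of $i$ has $p_{ij}\le e^{-(m_k+7\eta)/\gamma}$. By (4), its value grows by at most $e^{-7\eta/\gamma}+\nu\le2\nu$ up to $t_1$.

*(v) From $t_1$ to $t_2$.* Lemma 1 gives $Q_{kj^*}\ge m_k-5\eta-\nu$, while the other values of $k$ are at most $m_k$. Thus, before $t_2$,

$$p_{kj^*}\ge M^{-1}e^{-(5\eta+\nu)/\gamma},\qquad g_{kj^*}\ge\eta-\nu.$$

Since $Q_{kj^*}\le1$, summing (4) yields $\sum_{t_1\le t<t_2}\alpha_0/t\le e^{6\eta/\gamma}$. By (13), the value of every other better pair grows by at most $e^{-\eta/\gamma}+\nu\le2\nu$ in this period.

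For small $\gamma$, the bounds (i)–(v) close the induction. They also show that $t_2<\infty$, since the harmonic series diverges. Every channel that $k$ prefers to $j^*$ is owned by another user, and so is covered by (ii) and (v). Hence $\mathbf q(t_2)$ is $(\mu',\theta+4\nu)$-settled, as claimed.

After at most $NM$ applications of the claim, $\mathbf q$ is settled for the matching $\pi$. Now every better channel is owned by another user. The arguments (i) and (ii), with no exceptional pair, show that all later slots are regular. Regularity defines a box in $\mathcal K$, on which $\mathbf u$ is a contraction by (2) and (13). Lemma 2 gives convergence, and (13) bounds the distance to $\pi$. ∎

## VIII. Examples

### A. Equal Rewards

Let $N=M=2$ and $R_{ij}=R$. The point with all $Q_{ij}=R/2$ is stationary, and its loop gain is $G=(R/2\gamma)^2$. For $R<2\gamma$, the range treated in [1], Proposition 1 shows that the learning converges to this point, where half of the slots end in collision. For $R>2\gamma$, Propositions 2 and 3 show that the plain rule converges almost surely to a different point. Rescaling the rewards therefore changes the outcome.

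### B. Selection Between Equilibria

Let $N=2$ and $M=3$, with rewards $(6,5,4)$ for user 1 and $(3,2,1)$ for user 2. The pure equilibria are $(1,2)$ and $(2,1)$. In the definition of $\pi$, the initial matchings $(1,2)$ and $(1,3)$ lead to $(1,2)$, and the other four lead to $(2,1)$. By Proposition 6, the user with the lower rewards obtains the best channel with probability tending to $2/3$ as $\gamma\to0$.

## IX. Conclusions

Q-learning of channel selection converges for all rewards, temperatures and admissible step factors exactly in the two by two case. In larger systems it still converges at low temperature: almost surely under the margin rule when $N\le M$, and with high probability under the plain rule started from zero.

These results concern limits and do not give practical bounds on the learning time. In particular, the later moves in Proposition 6 are very slow. Whether the plain rule converges almost surely in larger systems at low temperature, from arbitrary initial values, is not settled here.

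## References

[1] H. Li, "Multi-agent Q-learning of channel selection in multi-user cognitive radio systems: A two by two case," arXiv:0903.5282, 2009.

[2] H. Li, "Multiagent Q-learning for Aloha-like spectrum access in cognitive radio systems," *EURASIP J. Wireless Commun. Netw.*, article 876216, 2010.

[3] R. Cominetti, E. Melo and S. Sorin, "A payoff-based learning procedure and its application to traffic games," *Games Econ. Behav.*, vol. 70, 2010.

[4] M. Bravo, "An adjusted payoff-based procedure for normal form games," *Math. Oper. Res.*, vol. 41, 2016.

[5] D. S. Leslie and E. J. Collins, "Individual Q-learning in normal form games," *SIAM J. Control Optim.*, vol. 44, 2005.

[6] J. R. Marden, H. P. Young, G. Arslan and J. S. Shamma, "Payoff-based dynamics for multiplayer weakly acyclic games," *SIAM J. Control Optim.*, vol. 48, 2009.

[7] G. Arslan and S. Yüksel, "Decentralized Q-learning for stochastic teams and games," *IEEE Trans. Autom. Control*, vol. 62, 2017.

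[8] G. Martucci, J. M. Meylahn, G. Arslan and S. Yüksel, "Soft decentralized expected SARSA: Equilibrium selection via gradual adaptation," arXiv:2611.33228, 2026.

[9] J. Rosenski, O. Shamir and L. Szlak, "Multi-player bandits: A musical chairs approach," *Proc. ICML*, 2016.

[10] S. J. Darak and M. K. Hanawal, "Multi-player multi-armed bandits for stable allocation in heterogeneous ad-hoc networks," arXiv:1812.11651, 2018.

[11] J. N. Tsitsiklis, "Asynchronous stochastic approximation and Q-learning," *Machine Learning*, vol. 16, 1994.

[12] J. J. Hopfield, "Neurons with graded response have collective computational properties like those of two-state neurons," *Proc. Natl. Acad. Sci. USA*, vol. 81, 1984.

[13] J. Hofbauer and W. H. Sandholm, "On the global convergence of stochastic fictitious play," *Econometrica*, vol. 70, 2002.

[14] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, Academic Press, 1971.

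[15] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, vol. 18, 1990.

[16] J. S. Jordan, "Three problems in learning mixed-strategy Nash equilibria," *Games Econ. Behav.*, vol. 5, 1993.

[17] M. Bowling and M. Veloso, "Multiagent learning using a variable learning rate," *Artificial Intelligence*, vol. 136, 2002.
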